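\documentclass{article}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\h}{\mathrm{h}}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\ind}{Ind}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\Aff}{Aff}

\title{Almost Intertwiners between Induced Representations \\
\large with Applications to Approximately Equivariant Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theory of group equivariant convolutional networks (G-CNNs) rests on one theorem: an equivariant linear layer between induced representations is a convolution with a steerable kernel. We study its quantitative form, in which a layer with equivariance error $\eps$ should lie within a constant times $\eps$ of such a convolution.

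In the uniform norm we prove this with the optimal constant $1$, for every second countable locally compact group, all closed stabilizers and all finite-dimensional unitary field types. No compactness, unimodularity or amenability is needed, and the receptive field does not grow.

In the $L^2$ norm the answer depends on the group. We prove the statement for steerable layers on $\R^d$ with any closed linear stabilizer, and for G-CNNs on the full affine group. For countable groups with finite stabilizers we obtain a complete answer: for each fixed pair of field types admitting a nonzero convolution, the statement holds \emph{if and only if} the group is amenable. In particular, every countable non-amenable group has a bounded non-inner cocycle on a single copy of its regular representation. This sharpens the recent solution of Dixmier's problem, which uses infinitely many copies.
\end{abstract}

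\section{Introduction}

A G-CNN stores its features as fields on a homogeneous space $G/H$, and these fields transform according to an induced representation. \citet{CGW18,CGW19} showed that the equivariant linear maps between two such feature spaces are the cross-correlations whose kernel satisfies a linear constraint. Their result extends the scalar case of \citet{KT18} and has its roots in the work of \citet{Mackey52}. We will call it the \emph{convolution theorem}.

The convolution theorem has been refined in several ways. The kernel may be a distribution \citep{Bruhat56,JW22}, there is a criterion for it to be a function \citep{Aronsson21}, and there are versions for non-linear layers \citep{Nyholm25} and for more weakly constrained filters \citep{Fluhr26}. All of these concern exact equivariance.

Many architectures are only approximately equivariant \citep{Wang22}. This raises the question whether a small equivariance error can make room for layers that are unlike any convolution. For a compact group it cannot, because one can average the layer over the group \citep{EZ21,BS26}. The same argument works for amenable groups \citep{Johnson72}. It is not available for the affine group, the Lorentz group or a free group, which have no invariant average. These non-amenable groups are the subject of this paper.

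Two lines of work in functional analysis are close to ours. The first is the solution of the derivation problem by \citet{Losert08}, and the fixed point theorem for $L^1$ spaces of \citet{BGM12}. For scalar fields, our uniform-norm inequality can be deduced from the latter. For vector fields the operator norm is not an $L^1$ norm, and comparing the two costs a factor that grows with the number of channels. Our argument avoids this factor.

The second is Dixmier's problem on uniformly bounded representations. In our language, \citet{PS86}, \citet{BF91} and \citet{EM09} found almost equivariant layers on $\ell^2(G)$ that are far from all convolutions, for free groups and for certain other classes of groups. \citet{OAIa} recently solved Dixmier's problem by constructing such layers for every countable non-amenable group, with a number of channels that tends to infinity. This leaves room for a quantitative convolution theorem whose constant depends on the field types. We show that there is none, even for one scalar channel.

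\subsection{Outline and Summary of Results}

Section \ref{sec:background} lists the standard facts that we use. Section \ref{sec:induced} defines the feature spaces, the equivariance error $\eps(\Phi)$ of a layer $\Phi$, and its distance $\dist(\Phi)$ to the equivariant layers. Our goal is to find the best constant $S$ in
\begin{equation}
\boxed{\dist(\Phi) \le S \, \eps(\Phi).}
\end{equation}

Section \ref{sec:elementary} treats the uniform norm by working directly with kernels. For every layer $\Phi$ we construct a steerable kernel $\kappa$ with $\|\Phi - \kappa\star\| \le \eps(\Phi)$. The convolution theorem is the case $\eps(\Phi)=0$. Section \ref{sec:abstract} treats the $L^2$ norm, using Mackey's little groups and finite von Neumann algebras. The results are as follows.

\begin{center}
\begin{tabular}{lllll}
norm & group & stabilizers & constant & \\ \hline
uniform & any & closed & $S \le 1$, optimal & Thm.~\ref{thm:uniform} \\
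$L^2$ & amenable & closed & $S\le 1$ (classical) & Lemma~\ref{lem:basic} \\
$L^2$ & $\R^d \rtimes H$ & $H$ & $S \le 2$ & Thm.~\ref{thm:euclid} \\
$L^2$ & $\Aff(d)$ & compact & $S \le 2d$ & Sec.~\ref{sec:affine} \\
$L^2$ & countable, non-amenable & finite & $S = \infty$ & Thm.~\ref{thm:discrete}
\end{tabular}
\end{center}
The last row holds for every pair of field types that admits a nonzero convolution. Section \ref{sec:examples} works out the affine group, Minkowski space and the hyperbolic plane.

\section{Mathematical Background}
\label{sec:background}

\subsection{Groups and quotients}

Groups are locally compact and second countable, and countable groups carry the discrete topology. Subgroups are closed unless stated otherwise. Hilbert spaces are complex and separable, and unitary representations are strongly continuous. We use \citet{Folland95} for the basic theory of induction.

For $H \le G$ we fix a Borel section $s: G/H \to G$ \citep{Mackey52}. Following \citet{CGW18}, we define the $H$-valued functions
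\begin{equation}
\h(x,g) = s(gx)^{-1} g\, s(x), \qquad \h(g) = s(gH)^{-1} g.
\end{equation}
An index $i=1$ refers to the input of a layer, and $i=2$ to its output.

\subsection{Averaging}
\label{sec:averaging}

A group is \emph{amenable} if each of its continuous affine actions on a nonempty compact convex subset of a locally convex space has a fixed point. Compact groups and solvable groups are amenable.

For countable $G$, write $[\lambda(g)f](x) = f(g^{-1}x)$ and $[R(g)f](x) = f(xg)$ on $\ell^2(G)$. By \citet{Kesten59}, if $G$ is not amenable then there is a finite set $\Sigma = \Sigma^{-1} \subset G$ with
\begin{equation}
\label{eq:kesten}
\theta = \Big\| \frac{1}{|\Sigma|} \sum_{g \in \Sigma} R(g) \Big\| < 1.
\end{equation}

In a Hilbert space one can average over any group. If $\Gamma$ acts by unitaries $U_\gamma$, then the projection of a vector onto the fixed subspace lies in the closed convex hull of its orbit \citep{AB40}. Apply this to finite tuples of vectors from a countable dense set. We obtain finitely supported probability measures on $\Gamma$, with expectations $\E_n$, such that $\E_n U_\gamma$ converges strongly to the projection onto the fixed subspace.

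\subsection{Finite von Neumann algebras}

For countable $G$, let $M$ and $N$ be the von Neumann algebras generated by $\lambda(G)$ and $R(G)$. We will use the following facts \citep{KR}.
\begin{enumerate}
\item[(F1)] $M$ and $N$ are each other's commutants, and $\delta_e$ is a cyclic and separating trace vector for both. They are finite, as are the matrix algebras over them. There is a $*$-anti-isomorphism $x \mapsto x^\flat$ from $N$ to $M$ with $x\delta_e = x^\flat \delta_e$.
\item[(F2)] In a finite von Neumann algebra, every element can be written as $x = w|x|$ with $w$ unitary.
\item[(F3)] In a finite von Neumann algebra, a projection $p$ is equivalent to a subprojection of $p'$ if the center-valued trace of $p$ is at most that of $p'$.
\item[(F4)] If a von Neumann algebra has a separating vector, then each of its normal positive functionals has the form $x \mapsto \langle xy, y\rangle$.
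\item[(F5)] (Kaplansky) The unit ball of a strongly dense $*$-subalgebra is strongly dense in the unit ball.
\end{enumerate}

\section{Induced Representations}
\label{sec:induced}

A \emph{field type} is a finite-dimensional unitary representation $(\rho, V)$ of a subgroup $H \le G$. A field of this type is a Mackey function, that is, a map $f : G \to V$ with $f(gh) = \rho(h)^{-1} f(g)$ for $h \in H$. Its length $|f|$ is a function on $G/H$.

\subsection{Realization through Continuous Fields}

Let $\I_b$ be the space of bounded continuous fields with the norm $\sup |f|$, and let $\I_0$ be the subspace for which $|f|$ vanishes at infinity on $G/H$. The induced representation $[\pi(u) f](g) = f(u^{-1}g)$ is isometric on both. A \emph{layer in the uniform norm} is a bounded linear map $\Phi : \I_0^1 \to \I_b^2$.

\subsection{Realization through Square Integrable Fields}

We write $\I$ for the Hilbert space of the unitarily induced representation $\pi = \ind_H^G \rho$. A \emph{layer in the $L^2$ norm} is a bounded linear map $\Phi : \I^1 \to \I^2$.

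If $H$ is compact, $\I$ is the space of Mackey functions in $L^2(G,V)$. Hence $\pi$ is contained in $\lambda_G^\infty$, the sum of countably many copies of the left regular representation. If $G$ is countable and the $H_i$ are finite, then the matrix of an equivariant layer has the form $\kappa(g^{-1}g')$, so the layer is a cross-correlation with a square summable bi-equivariant kernel. For non-discrete groups the kernel may be a generalized function, as it is for the identity layer.

\subsection{The Equivariance Error}

Let $\pi_1, \pi_2$ be any two isometric representations. The group acts on bounded maps between them by $u \cdot \Phi = \pi_2(u) \Phi \pi_1(u)^{-1}$, and the fixed points form the space $\mathcal{H}$ of intertwiners. We define
\begin{equation}
\eps(\Phi) = \sup_{u \in G} \| u \cdot \Phi - \Phi \|, \qquad
\dist(\Phi) = \inf_{T \in \mathcal{H}} \|\Phi - T\|.
\end{equation}
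Clearly $\eps(\Phi) \le 2\dist(\Phi)$. The \emph{stability constant} $S(\pi_1,\pi_2)$ is the least $S \ge 0$ such that $\dist(\Phi) \le S\eps(\Phi)$ for all $\Phi$, and is $\infty$ if there is none. We abbreviate $S(G) = S(\lambda_G^\infty, \lambda_G^\infty)$.

The following properties are well known.

\begin{lemma}
\label{lem:basic}
Let $\pi_1, \pi_2$ be unitary.
\begin{enumerate}
\item[(a)] The infimum in $\dist(\Phi)$ is attained. The condition $\dist(\Phi) \le c$ is preserved by weak operator limits of bounded nets.
\item[(b)] Passing to subrepresentations does not increase $S$. In particular $S(\pi_1,\pi_2) \le S(G)$ for field types with compact stabilizers.
\item[(c)] Let $G_0 \le G$ be amenable. For every $\Phi$ there is a $G_0$-equivariant $\Psi$ with $\|\Psi - \Phi\| \le \eps(\Phi)$ and $\eps(\Psi) \le \eps(\Phi)$. In particular $S \le 1$ if $G$ is amenable.
\end{enumerate}
\end{lemma}

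\begin{proof}
For (a), note that in the weak operator topology balls are compact and $\mathcal{H}$ is closed. For (b), extend a layer by zero and compress the nearest intertwiner. For (c), the closed convex hull of the orbit $G \cdot \Phi$ in this topology is compact and $G$-invariant, and has norm diameter $\eps(\Phi)$. The action on it is continuous and affine, so we can take $\Psi$ to be a point fixed by $G_0$.
\end{proof}

\section{Almost Intertwiners: Elementary Approach}
\label{sec:elementary}

In this section we use the uniform norm. The group $G$, the subgroups $H_1, H_2$ and the field types are arbitrary, and we write $X = G/H_1$.

\subsection{Kernels}

A \emph{kernel} is a finite $\Hom(V_1,V_2)$-valued Borel measure $\mu$ on $X$. It acts on fields by
\begin{equation}
\mu(f) = \int_X d\mu(y) \, f(s_1(y)) \in V_2.
\end{equation}
By the Riesz representation theorem, applied in local orthonormal frames, every bounded linear map $\I_0^1 \to V_2$ comes from a unique kernel. We write $\|\mu\|$ for the norm of this map, and $|\mu|$ for the variation measure of $\mu$ with respect to the Hilbert--Schmidt norm.

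A Borel field with $|f| \le 1$ is an $L^1(|\mu|)$-limit of fields in the unit ball of $\I_0^1$: approximate it by continuous fields of compact support, and truncate these radially. So $\|\mu\|$ can also be computed on Borel fields. It follows that for every Borel set $D$,
\begin{equation}
\label{eq:restrict}
\big\| \mu|_D \big\| \le \|\mu\| \le |\mu|(X).
\end{equation}

The group $H_2$ acts on kernels by $(h \cdot \mu)(f) = \rho_2(h)\, \mu(\pi_1(h)^{-1} f)$. Explicitly,
\begin{equation}
\label{eq:action}
d(h \cdot \mu)(hy) = \rho_2(h) \, d\mu(y) \, \rho_1(\h_1(y,h))^{-1},
\end{equation}
so that $|h \cdot \mu|$ is the push-forward $h_*|\mu|$. A kernel is \emph{steerable} if it is fixed by this action. This is the constraint that defines $\mathcal{K}_C$ in \citet{CGW18}, now imposed on measures.

For steerable $\kappa$ we define the cross-correlation
\begin{equation}
[\kappa \star f](g) = \kappa(\pi_1(g)^{-1} f) = \int_X d\kappa(y) \, f(g s_1(y)).
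\end{equation}
The output is bounded and continuous, and steerability makes it a Mackey function. Thus $\kappa\star$ is an equivariant layer. If $\kappa$ has a density with respect to an invariant measure, then setting $g = s_2(x)$ gives the twisted cross-correlation of \citet{CGW18}.

\subsection{Approximate equivariance $\Leftrightarrow$ approximate weight sharing}

An arbitrary layer $\Phi$ uses a separate kernel at each $g \in G$, namely $\mu_g(f) = [\Phi \pi_1(g) f](g)$. We have
\begin{equation}
[\Phi f](g) = \mu_g(\pi_1(g)^{-1} f), \qquad \|\Phi\| = \sup_g \|\mu_g\|.
\end{equation}
The kernel of $u \cdot \Phi$ at $g$ is $\mu_{u^{-1}g}$, and the kernel of $\kappa\star$ at every $g$ is $\kappa$. Therefore
\begin{equation}
\label{eq:diam}
\eps(\Phi) = \sup_{g,g'} \|\mu_g - \mu_{g'}\|, \qquad
\|\Phi - \kappa\star\| = \sup_g \|\mu_g - \kappa\|.
\end{equation}
Finally, the Mackey condition on the output gives
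\begin{equation}
\label{eq:orbit}
h \cdot \mu_e = \mu_{h^{-1}} \qquad (h \in H_2).
\end{equation}

The kernel $\mu_e$ is within $\eps(\Phi)$ of every $\mu_g$, but it need not be steerable. We have to repair this without an average over $H_2$.

\subsection{Resolving the steerability constraint}

We split the kernel into a part that can be averaged and a part that can be discarded. The splitting is classical in ergodic theory, and \citet{Losert08} uses it for scalar measures.

\begin{lemma}
\label{lem:fixed}
For every kernel $\mu$ there is a steerable kernel $\kappa$ such that, for all kernels $\nu$,
\begin{equation}
\|\nu - \kappa\| \le \sup_{h \in H_2} \|\nu - h \cdot \mu\|.
\end{equation}
A Borel set that is null for every $|h \cdot \mu|$ is null for $|\kappa|$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be a countable dense subgroup of $H_2$ (not necessarily closed). Put $m = \sum_{\gamma \in \Gamma} w_\gamma \, \gamma_*|\mu|$, with summable weights $w_\gamma > 0$. This measure is finite, and $\Gamma$ preserves its null sets.

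Consider the sets $\{dm'/dm > 0\}$, where $m' \ll m$ is a finite $\Gamma$-invariant positive measure, possibly zero. Taking weighted sums of measures shows that this family is closed under countable unions, up to null sets. So it has a member $X_1$ of maximal $m$-measure, coming from a measure $m_1$. After removing a null set, $X_1$ is $\Gamma$-invariant. By maximality, $X_0 = X \setminus X_1$ carries no nonzero finite invariant measure $m' \ll m$. Write $\mu = \mu^0 + \mu^1$ for the restrictions of $\mu$ to $X_0$ and $X_1$.

We use two unitary representations of $\Gamma$. The first acts on $L^2(X_0,m)$ by
\[
U_\gamma \psi = (d\gamma_* m/dm)^{1/2} \; \psi \circ \gamma^{-1}.
\]
It has no nonzero fixed vector $\psi$, because $|\psi|^2 m$ would be invariant. The second is the action of Eq.~\ref{eq:action} on kernels $\phi\, m_1$ with density $\phi \in L^2(m_1)$. Choose the averages $\E_n$ of Section \ref{sec:averaging} for the direct sum of the two.

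\emph{The part on $X_1$.} The second action is also isometric on $L^1(m_1)$, in which $L^2(m_1)$ is dense. So the averages converge on all of $L^1(m_1)$, and the limits are fixed by $\Gamma$. Since $|\mu^1| \ll m_1$, there is a $\Gamma$-fixed kernel $\kappa$ with
\begin{equation}
\label{eq:part1}
\E_n \, \gamma \cdot \mu^1 \to \kappa \quad \text{in total variation.}
\end{equation}
The map $h \mapsto (h \cdot \kappa)(f)$ is continuous for $f \in \I_0^1$, so $\kappa$ is steerable. The claim about null sets follows from Eq.~\ref{eq:part1}.

\emph{The part on $X_0$.} Let $\psi_\gamma = (d|\gamma \cdot \mu^0|/dm)^{1/2} = U_\gamma \psi_e$. Then $\E_n \psi_\gamma \to 0$ in $L^2$, so $\E_n \int \psi_\gamma \, dm \to 0$. Given $\nu$, choose an $m$-null set $Z$ outside which $|\nu| \ll m$, and put
\[
D_\gamma = \{ y \in X_0 \setminus Z \mid \psi_\gamma(y) > 1 \}.
\]
We have $1 \le \psi_\gamma$ on $D_\gamma$, and $\psi_\gamma^2 \le \psi_\gamma$ almost everywhere outside it. Hence both $m(D_\gamma)$ and $|\gamma \cdot \mu^0|(X \setminus D_\gamma)$ are at most $\int \psi_\gamma \, dm$. By absolute continuity, for each $\eta > 0$ there is a constant $C_\eta$ with $|\nu|(D_\gamma) \le \eta + C_\eta \, m(D_\gamma)$ for all $\gamma$. It follows that
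\begin{equation}
\label{eq:part0}
\E_n \, |\nu|(D_\gamma) \to 0, \qquad \E_n \, |\gamma \cdot \mu^0|(X \setminus D_\gamma) \to 0.
\end{equation}

Since $\gamma \cdot \mu^1$ vanishes on $D_\gamma$, we can write
\[
(\nu - \gamma \cdot \mu)|_{X \setminus D_\gamma}
= \nu - \gamma \cdot \mu^1 - \nu|_{D_\gamma} - (\gamma \cdot \mu^0)|_{X \setminus D_\gamma}.
\]
By Eq.~\ref{eq:restrict}, the left side has norm at most $\sup_h \|\nu - h \cdot \mu\|$, and so do its averages. By Eq.~\ref{eq:part1} and \ref{eq:part0}, the averages of the right side converge to $\nu - \kappa$.
\end{proof}

\subsection{The quantitative convolution theorem}

\begin{theorem}[Uniform norm]
\label{thm:uniform}
For every layer $\Phi : \I_0^1 \to \I_b^2$ there is a steerable kernel $\kappa$ with
\begin{equation}
\boxed{\|\Phi - \kappa\star\| \le \eps(\Phi).}
\end{equation}
If all kernels $\mu_g$ of $\Phi$ are concentrated on one Borel subset of $X$, then so is $\kappa$. If they all have densities with respect to one $\sigma$-finite measure, then so does $\kappa$. No constant smaller than $1$ is valid for all groups.
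\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:fixed} to $\mu = \mu_e$ and take $\nu = \mu_g$. By Eq.~\ref{eq:orbit} and \ref{eq:diam},
\[
\|\mu_g - \kappa\| \le \sup_{h \in H_2} \|\mu_g - \mu_{h^{-1}}\| \le \eps(\Phi).
\]
This proves the inequality. The next two claims follow from the statement about null sets.

For optimality, take scalar fields on $G = (\mathbb{Z}/2)^k$, put $n = 2^k$, and let $\mu_g(\{y\}) = (-1)^{\langle g,y\rangle}/n$. Two distinct kernels differ in sign at $n/2$ points, so $\eps(\Phi) = 1$. For any $\kappa$,
\[
\|\mu_g - \kappa\| \ge \operatorname{Re} \sum_{y \ne 0} (-1)^{\langle g,y\rangle} (\mu_g - \kappa)(\{y\}),
\]
and the mean of the right side over $g$ is $1 - 1/n$.
\end{proof}

\section{Almost Intertwiners: Abstract Approach}
\label{sec:abstract}

We now turn to the $L^2$ norm. It cannot be computed one output point at a time, so the method of the previous section does not apply.

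\subsection{Semidirect products}

Let $G = \R^d \rtimes H$ with $H \le \GL(d,\R)$. We first average over the translations, and then treat each frequency separately. Averaging over an abelian normal subgroup is used in a similar way by \citet{MO10}. The action of $h \in H$ on a frequency $\omega$ will be written as $h\omega = (h^{\top})^{-1}\omega$.

\begin{theorem}[Fields on $\R^d$]
\label{thm:euclid}
Let $H_1 = H_2 = H$. Every layer $\Phi : \I^1 \to \I^2$ is within $2\eps(\Phi)$ of an equivariant convolution whose kernel has a bounded Fourier transform.
\end{theorem}

\begin{proof}
We have $\I^i = L^2(\R^d,V_i)$. Let $\Psi$ be given by Lemma \ref{lem:basic}(c) for $G_0 = \R^d$. It is a Fourier multiplier, with a bounded Borel symbol $\psi : \R^d \to \Hom(V_1,V_2)$. The symbol of $h \cdot \Psi$ is
\[
(h \cdot \psi)(\omega) = \rho_2(h) \, \psi(h^{-1}\omega) \, \rho_1(h)^{-1}.
\]
Let $\Gamma$ be a countable dense subgroup of $H$, and let $C(\omega)$ be the closed convex hull of $\{(\gamma \cdot \psi)(\omega) \mid \gamma \in \Gamma\}$. Let $\hat\kappa(\omega)$ be the unique point of least Hilbert--Schmidt norm in $C(\omega)$. This is a Borel function, because it is the pointwise limit of the corresponding points for increasing finite subsets of $\Gamma$.

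For $\gamma \in \Gamma$ we have $C(\omega) = \rho_2(\gamma) C(\gamma^{-1}\omega) \rho_1(\gamma)^{-1}$, so uniqueness gives $\gamma \cdot \hat\kappa = \hat\kappa$. The multiplier with symbol $\hat\kappa$ is therefore equivariant under $\R^d \rtimes \Gamma$, and by continuity under $G$. For almost every $\omega$, the set $C(\omega)$ lies in the operator norm ball of radius $\eps(\Psi)$ around $\psi(\omega)$. So this multiplier is within $\eps(\Phi)$ of $\Psi$, and within $2\eps(\Phi)$ of $\Phi$.
\end{proof}

Next we consider fields on $G$ itself, which by Lemma \ref{lem:basic}(b) control all compact stabilizers. Stability is then decided by the little groups $H_\omega = \{h \in H \mid h\omega = \omega\}$. The argument is a quantitative version of induction in bounded cohomology \citep{Monod01}.

\begin{theorem}[Little groups]
\label{thm:little}
Suppose that almost every frequency lies in an open $H$-orbit. Then, with $\omega$ running over representatives of the open orbits,
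\begin{equation}
\sup_\omega S(H_\omega) \;\le\; S(G) \;\le\; 2 + \sup_\omega S(H_\omega).
\end{equation}
\end{theorem}

\begin{proof}
The regular representation of $G$ is the direct integral over all frequencies $x$ of $\ind_{\R^d}^G e^{i\langle x,\cdot\rangle}$, and the class of the integrand depends only on the orbit of $x$. By induction in stages, $\lambda_G^\infty$ is therefore the direct sum, over the open orbits $O = H\omega$, of
\[
\pi_O = \ind_{\R^d \rtimes H_\omega}^G \big( e^{i\langle\omega,\cdot\rangle} \otimes \sigma \big), \qquad \sigma = \lambda_{H_\omega}^\infty.
\]
Let $V_\sigma$ be the space of $\sigma$, and let $\h$ refer to a section of $O = H/H_\omega$. We realize $\pi_O$ on $L^2(O,V_\sigma)$ by
\[
[\pi_O(t,u) f](x) = e^{i\langle x,t\rangle} \, |\det u|^{1/2} \, \sigma(\h(u^{-1}x,u)) \, f(u^{-1}x).
\]

Let $\Phi$ be a layer with error $\eps$, and let $\Psi$ be given by Lemma \ref{lem:basic}(c) for $G_0 = \R^d$. Since $\Psi$ commutes with all bounded functions of $x$, it preserves each summand, and acts on it by a bounded measurable operator field $\psi(x)$. Write $h \cdot a = \sigma(h) a \sigma(h)^{-1}$, and lift $\psi$ to the function $\phi(g) = \h(g)^{-1} \cdot \psi(g\omega)$ on $H$. Then $\phi(gh) = h^{-1} \cdot \phi(g)$ for $h \in H_\omega$, and the lift of $u \cdot \Psi$ is $g \mapsto \phi(u^{-1}g)$. Since $\eps(\Psi) \le \eps$, Fubini's theorem gives
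\begin{equation}
\label{eq:essdiam}
\|\phi(g) - \phi(g')\| \le \eps \quad \text{for almost every } (g,g') \in H \times H.
\end{equation}

Let $a = \int \phi(g) w(g) \, dg$ be the weak integral against a probability density $w$. By Eq.~\ref{eq:essdiam}, $\|\phi(g) - a\| \le \eps$ almost everywhere. For $h \in H_\omega$ we have $h \cdot a = \int \phi(gh^{-1}) w(g) \, dg$, and so $\|h \cdot a - a\| \le \eps$. If $S(H_\omega)$ is finite, there is thus an operator $a_0$ commuting with $\sigma$ such that $\|a - a_0\| \le S(H_\omega)\eps$. The constant field $a_0$ commutes with $\pi_O$ and is within $(1 + S(H_\omega))\eps$ of $\psi$. Taking the direct sum over the orbits and adding $\|\Phi - \Psi\|$ proves the upper bound.

The case $\eps = 0$ of this argument shows that the intertwiners of $\pi_O$ are exactly the constant fields that commute with $\sigma$. For any operator $a$ on $V_\sigma$, the constant field $\psi = a$ therefore has distance $\dist(a)$, while its error is at most $\eps(a)$. The lower bound now follows from Lemma \ref{lem:basic}(b).
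\end{proof}

\subsection{Discrete groups}

For the rest of this section, $G$ is countable and $H_1, H_2$ are finite. A layer is \emph{local} if there is a finite set $F \subset G$ such that, for all $g$, the value $[\Phi f](g)$ depends only on the restriction of $f$ to $gF$.

\begin{theorem}[Stability $\Leftrightarrow$ amenability]
\label{thm:discrete}
Fix field types $\rho_1, \rho_2$ with $\mathcal{H} \ne 0$. If $G$ is amenable, then $S(\pi_1,\pi_2) \le 1$. If $G$ is not amenable, then for every $\eta > 0$ there is a local layer $\Phi : \I^1 \to \I^2$ with
\begin{equation}
\eps(\Phi) \le \eta, \qquad \dist(\Phi) = 1.
\end{equation}
\end{theorem}

If we give up locality and subtract a nearest intertwiner, we also get $\|\Phi\| = 1$. No convolution then approximates $\Phi$ better than the zero map does.

The proof compares two rates. On a non-amenable group there are layers with $r$ channels whose instability grows like a power of $r$. On the other hand, stability for one fixed pair of field types allows only logarithmic growth in $r$.

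\subsubsection{Wide layers with small error}
\label{sec:wide}

The construction in this subsection is that of \citet{OAIa}, with different parameters and with added phases. We include the proofs.

Let $G$ be non-amenable, with $\Sigma$ and $\theta$ as in Eq.~\ref{eq:kesten}. For $\ell \ge 1$, list all products of $\ell$ elements of $\Sigma$, with repetitions, as $g_1, \dots, g_n$, where $n = |\Sigma|^\ell$. The operator $\Delta = \sum_j R(g_j)$ is self-adjoint, with norm $n\theta^\ell \ge 1$. Put
\begin{equation}
\label{eq:params}
r = \lceil 2n\theta^\ell \rceil, \qquad L = 12 \log(81 n).
\end{equation}
Then $n/r \ge \theta^{-\ell}/3$. We take $\ell$ large enough that $r \le n$.

Choose a strictly positive $\varphi_0 \in \ell^2(G)$ and put $\varphi = \sum_{i \ge 0} (\Delta/r)^i \varphi_0$, so that $\varphi > 0$ and $\Delta\varphi \le r\varphi$. Let $\chi_j(x)$ be $1$ if $\varphi(xg_j) \ge \varphi(x)$, and $0$ otherwise. Since $\Delta = \Delta^*$, we get for all $x, y \in G$
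\begin{equation}
\label{eq:mask}
\#\{ j \mid \chi_j(x) = 1 \} \le r, \qquad \#\{ j \mid \chi_j(y g_j^{-1}) = 0 \} \le r.
\end{equation}

Next, there are unit vectors $v_1, \dots, v_n \in \C^r$ whose projections $P_j = v_j v_j^*$ satisfy
\begin{equation}
\label{eq:frame}
\Big\| \sum_{j \in J} P_j \Big\| \le L \quad \text{whenever } |J| \le r.
\end{equation}
To see this, give the $v_j$ independent uniformly random entries $\pm r^{-1/2}$, and put $\tau = \sqrt{L}/2$. For $|J| = r$ and real unit vectors $\alpha \in \R^J$ and $\alpha' \in \R^r$, Hoeffding's inequality gives
\[
\Pr\Big( \sum_{j \in J} \alpha_j \langle v_j, \alpha' \rangle > \tau \Big) \le e^{-r\tau^2/2} = (81n)^{-3r/2}.
\]
Let $\alpha$ and $\alpha'$ range over $1/4$-nets of size at most $9^r$. There are at most $(81n)^r$ triples $(J,\alpha,\alpha')$, so for some choice of signs none of these events occurs. The norm of a real matrix is at most twice the maximum of its bilinear form on such nets. Each matrix $(v_j)_{j \in J}$ therefore has norm at most $\sqrt{L}$, which proves Eq.~\ref{eq:frame}.

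For phases $|\zeta_j| = 1$, define two local layers on $\ell^2(G,\C^r)$:
\begin{equation}
[Kf](x) = \sum_j \zeta_j P_j f(xg_j), \qquad [Af](x) = \sum_j \zeta_j \chi_j(x) P_j f(xg_j).
\end{equation}
The layer $K$ is a convolution. We claim that
\begin{equation}
\label{eq:epsA}
\eps(A) \le 2L.
\end{equation}
The layer $u \cdot A$ has masks $\chi_j(u^{-1}x)$, which also satisfy Eq.~\ref{eq:mask}. Let $D$ be the set of pairs $(x,j)$ at which the two masks differ. At such a pair one mask is $1$ and the other is $0$. So $D$ contains at most $2r$ pairs with a given $x$, and at most $2r$ pairs with a given $xg_j$. By Cauchy--Schwarz and Eq.~\ref{eq:frame},
\[
|\langle (A - u \cdot A) f, f' \rangle|
\le \sum_{(x,j) \in D} |\langle f(xg_j), v_j \rangle| \, |\langle f'(x), v_j \rangle|
\le 2L \, \|f\| \, \|f'\|.
\]

\subsubsection{What stability says about wide layers}

A wide layer is tested on one pair of vectors at a time, and each vector generates a representation of bounded multiplicity. This use of cyclic subspaces is in the spirit of \citet{Haagerup83} and \citet{Smith91}. We let $M$ act on $\ell^2(G,\C^r)$ channel by channel. An \emph{isometric column} is a finite tuple $\beta = (\beta_i)$ in $M$ with $\sum_i \beta_i^* \beta_i = 1$.

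\begin{lemma}
\label{lem:column}
Suppose that $\mathcal{H} \ne 0$, and that $\dist(\Phi) \le S\eps(\Phi)$ for all local layers $\Phi : \I^1 \to \I^2$, with $S < \infty$. Then there are a nonzero central projection $z \in M \cap N$ and an integer $m$ with the following property. For every $r$, every local layer $A$ on $\ell^2(G,\C^r)$, all $y_1, y_2 \in z\ell^2(G,\C^r)$ and every isometric column $\beta$,
\begin{equation}
\label{eq:column}
\Big| \sum_i \langle A \beta_i y_1, \beta_i y_2 \rangle - \langle A y_1, y_2 \rangle \Big| \le 2mS \, \eps(A) \, \|y_1\| \, \|y_2\|.
\end{equation}
\end{lemma}

\begin{proof}
The polar decomposition of a nonzero intertwiner gives a nonzero subrepresentation of $\I^1 \subset \ell^2(G,V_1)$ that embeds in $\I^2$. Some coordinate map from it to $\ell^2(G)$ is nonzero. A second polar decomposition therefore gives a nonzero projection $p \in N$ such that $p\ell^2(G)$ embeds in both $\I^1$ and $\I^2$.

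Let $z$ be the spectral projection of the center-valued trace of $p$ for the interval $[1/m,1]$, with $m$ so large that $z \ne 0$. Apply (F3) to $\operatorname{diag}(z,0,\dots,0)$ and $\operatorname{diag}(p,\dots,p)$ in $M_m(N)$. This shows that $z\ell^2(G)$ embeds in both $(\I^1)^m$ and $(\I^2)^m$.

The vector $z\delta_e$ is separating for $zM$. By (F4), for every $y \in z\ell^2(G,\C^r)$ there is a $y_0 \in z\ell^2(G)$ with $\langle xy,y\rangle = \langle xy_0,y_0\rangle$ for all $x \in M$. The map $xy \mapsto xy_0$ embeds $\overline{My}$ in $z\ell^2(G)$. Hence there are equivariant partial isometries
\[
J_1 : \ell^2(G,\C^r) \to (\I^1)^m, \qquad J_2 : \ell^2(G,\C^r) \to (\I^2)^m,
\]
with initial spaces $\overline{My_1}$ and $\overline{My_2}$.

Each block of the $m \times m$ matrix $J_2 A J_1^*$ is a layer $QAP : \I^1 \to \I^2$, where $P$ and $Q$ are equivariant contractions. By (F1) and (F5), they are strong limits of local equivariant contractions $P_\alpha$ and $Q_\alpha$. Here we use that the projection of $\ell^2(G,V_i)$ onto $\I^i$ is equivariant and local, being an average over the finite group $H_i$. The layers $Q_\alpha A P_\alpha$ are local and have error at most $\eps(A)$. By Lemma \ref{lem:basic}(a), $\dist(QAP) \le S\eps(A)$. Assembling the blocks, we get
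\[
J_2 A J_1^* = T + E, \qquad T \text{ equivariant}, \quad \|E\| \le mS\eps(A).
\]
On the left side of Eq.~\ref{eq:column} we may replace $A$ by $J_2^* T J_1 + J_2^* E J_1$. The first term commutes with $M$ and contributes zero. By Cauchy--Schwarz, the second contributes at most $2\|E\| \|y_1\| \|y_2\|$.
\end{proof}

\subsubsection{From columns to matrices}

We need to extend Eq.~\ref{eq:column} from columns to unitary matrices over $M$. The uniform commutator estimate in the solution of Kadison's similarity problem \citep{OAIb} would do this at a bounded cost. A logarithmic cost is enough for us, and it has a short direct proof, so we do not rely on that work.

For a function $q$ on a Hilbert space and a tuple $\xi = (\xi_i)$ of vectors, write $q(\xi) = \sum_i q(\xi_i)$.

\begin{lemma}
\label{lem:log}
Let a finite von Neumann algebra $M$ act on a Hilbert space $\mathcal{E}$, and let $q(y) = \langle Qy, y \rangle$ for a bounded operator $Q$ on $\mathcal{E}$. Suppose that $|q(\beta y) - q(y)| \le c\|y\|^2$ for all $y \in \mathcal{E}$ and all isometric columns $\beta$. Then for every unitary $U \in M_k(M)$ and every $\xi \in \mathcal{E}^k$,
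\begin{equation}
|q(U\xi) - q(\xi)| \le 2c \, (1 + \log k) \, \|\xi\|^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $c_k$ be the supremum of the left side over all $U$ and all unit vectors $\xi$. We have $c_1 \le c$, so it suffices to show that $c_k \le c_{k-1} + 2c/k$ for $k \ge 2$.

Split off the last entries, writing $\xi = (x,y)$ and $U\xi = (x',y')$ with $y, y' \in \mathcal{E}$. Permuting the entries of a tuple does not change $q$. After permuting the rows and columns of $U$, we may therefore assume that $\|y\|^2 \le 1/k$ and $\|y'\|^2 \le 1/k$.

Let $(b,b_0)$ be the last column of $U$, with $b_0 \in M$. The elements $C = |b_0|$ and $D = (b^*b)^{1/2}$ satisfy $C^2 + D^2 = 1$, so they commute. By (F2), $b_0 = wC$ with $w$ unitary. Applying (F2) to $b$, padded with zero columns to a square matrix, gives $b = \beta D$ with $\beta$ an isometric column. The matrix
\[
U_0 = \begin{pmatrix} 1 - \beta\beta^* + \beta C \beta^* & \beta D \\ -w D \beta^* & wC \end{pmatrix}
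\]
is unitary and has the same last column as $U$. Hence $U = U_0 \operatorname{diag}(a,1)$ for a unitary $a \in M_{k-1}(M)$, which means that
\[
x' = (1 - \beta\beta^* + \beta C \beta^*) a x + \beta D y, \qquad w^* y' = -D \beta^* a x + C y.
\]
The elements $C \mp iD$ are unitary, and therefore so are
\[
U_\pm = \big(1 - \beta\beta^* + \beta (C \mp iD) \beta^*\big) \, a \in M_{k-1}(M).
\]
Substituting the formulas for $x'$ and $w^*y'$, we find
\begin{equation}
\label{eq:reduce}
\boxed{x' \pm i \beta w^* y' = U_\pm \, (x \pm i a^* \beta y).}
\end{equation}

Write this as $x'_\pm = U_\pm x_\pm$. Both $a^*\beta$ and $\beta w^*$ are isometric columns. By the parallelogram law,
\[
\tfrac12 \big(q(x_+) + q(x_-)\big) = q(x) + q(a^*\beta y),
\]
which is within $c/k$ of $q(\xi)$. In the same way, $\tfrac12 (q(x'_+) + q(x'_-))$ is within $c/k$ of $q(U\xi)$. By Eq.~\ref{eq:reduce}, these two averages differ by at most
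\[
\tfrac12 c_{k-1} \big(\|x_+\|^2 + \|x_-\|^2\big) = c_{k-1} \big(\|x\|^2 + \|y\|^2\big) = c_{k-1}. \qedhere
\]
\end{proof}

\subsubsection{Comparing the two rates}

\begin{proof}[Proof of Theorem \ref{thm:discrete}]
The amenable case is Lemma \ref{lem:basic}(c). Let $G$ be non-amenable, and suppose that the conclusion fails for some $\eta$. By scaling, $\dist(\Phi) \le S\eps(\Phi)$ for all local layers, with $S = 1/\eta$. Take $z$ and $m$ from Lemma \ref{lem:column}, and take $K$ and $A$ from Section \ref{sec:wide}. Note that $S$, $z$ and $m$ do not depend on $\ell$ or on the phases.

Let $\mathcal{E} = z\ell^2(G,\C^r)$ and $\Omega = z\delta_e / \|z\delta_e\|$. Let $\xi \in \mathcal{E}^r$ have entries $\xi_i = \Omega \otimes e_i$, where $e_1, \dots, e_r$ is the standard basis of $\C^r$. Thus $\|\xi\|^2 = r$. For $Y \in M_r(N)$ put $\Tr Y = \sum_i \langle Y\xi_i, \xi_i \rangle$. This is a positive functional, which agrees with the usual trace $\tr$ on scalar matrices.

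\emph{An upper bound for $\Tr|K|$.} By (F2), $K = W|K|$ with $W \in M_r(N)$ unitary. The operator $W$ preserves $\mathcal{E}$ and commutes with $M$. By Lemma \ref{lem:column} and Eq.~\ref{eq:epsA}, the form $q(y) = \langle Ay, Wy \rangle$ on $\mathcal{E}$ satisfies the hypothesis of Lemma \ref{lem:log} with $c = 4mSL$.

Define $U_{ij} = ((W^*)_{ji})^\flat$. Transposition combined with $\flat$ is a $*$-anti-isomorphism of $M_r(N)$ onto $M_r(M)$, so $U$ is unitary. Since $z$ is central, $x\Omega = x^\flat\Omega$ for $x \in N$, and hence $(U\xi)_i = W^*\xi_i$. Writing $B = K - A$, we find
\[
q(\xi) = \Tr|K| - \sum_i \langle B\xi_i, W\xi_i \rangle, \qquad
q(U\xi) = \sum_i \langle W^*\xi_i, A^*\xi_i \rangle.
\]
Lemma \ref{lem:log} now gives, for every choice of phases,
\begin{equation}
\label{eq:upper}
\Tr|K| \le \Big( r \sum_i \|B\xi_i\|^2 \Big)^{1/2} + \Big( r \sum_i \|A^*\xi_i\|^2 \Big)^{1/2} + 8mSL \, r (1 + \log r).
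\end{equation}
Take the phases independent and uniformly distributed. Terms with different indices $j$ are then orthogonal on average, and Eq.~\ref{eq:mask} gives
\begin{align*}
\E \sum_i \|B\xi_i\|^2 &= \sum_y |\Omega(y)|^2 \; \#\{ j \mid \chi_j(yg_j^{-1}) = 0 \} \le r, \\
\E \sum_i \|A^*\xi_i\|^2 &= \sum_x |\Omega(x)|^2 \; \#\{ j \mid \chi_j(x) = 1 \} \le r.
\end{align*}
So each of the first two terms in Eq.~\ref{eq:upper} has expectation at most $r$.

\emph{A lower bound for $\Tr|K|$.} Let $F = \sum_j P_j$. We have $\tr F = n$. Splitting the indices into groups of size at most $r$ and using Eq.~\ref{eq:frame} gives $\|F\| \le 2Ln/r$. In the expansion of $K^*KK^*K$, the product $\bar\zeta_{j_1} \zeta_{j_2} \bar\zeta_{j_3} \zeta_{j_4}$ has nonzero mean only if $(j_1,j_3)$ equals $(j_2,j_4)$ or $(j_4,j_2)$. In both cases the translations cancel. Therefore
\[
\E \Tr|K|^2 = n, \qquad \E \Tr|K|^4 = 2\tr F^2 - n \le 4Ln^2/r.
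\]
H\"older's inequality, applied to the mean spectral measure of $|K|$, yields
\[
\E \Tr|K| \ge \frac{(\E \Tr|K|^2)^{3/2}}{(\E \Tr|K|^4)^{1/2}} \ge \frac12 \sqrt{\frac{nr}{L}}.
\]

Combining the two bounds and dividing by $r$, we obtain
\begin{equation}
\sqrt{n/r} \le 2\sqrt{L} \, \big( 2 + 8mSL \, (1 + \log r) \big).
\end{equation}
By Eq.~\ref{eq:params}, the left side grows exponentially in $\ell$, while the right side is $O(\ell^{5/2})$. This is a contradiction.
\end{proof}

\subsubsection{A consequence for Dixmier's problem}

A \emph{cocycle} for $\lambda$ is a map $c$ from $G$ to the bounded operators on $\ell^2(G)$ with $c(gg') = c(g) + g \cdot c(g')$. It is \emph{inner} if $c(g) = g \cdot \Phi - \Phi$ for some bounded $\Phi$.

\begin{corollary}
A countable group is amenable if and only if every bounded cocycle for $\lambda$ is inner. Every countable non-amenable group has a uniformly bounded representation
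\[
g \mapsto \begin{pmatrix} \lambda(g) & c(g)\lambda(g) \\ 0 & \lambda(g) \end{pmatrix}
\]
on $\ell^2(G) \oplus \ell^2(G)$ that is not similar to a unitary representation.
\end{corollary}

\begin{proof}
The amenable case is classical \citep{Johnson72}. The bounded cocycles form a Banach space under the supremum norm. The map $\Phi \mapsto (g \cdot \Phi - \Phi)_g$ into this space has kernel $\mathcal{H}$, and the image of $\Phi$ has norm $\eps(\Phi)$. If the map is onto, the open mapping theorem gives $S(\lambda,\lambda) < \infty$, and $G$ is amenable by Theorem \ref{thm:discrete}. Finally, the displayed representation is similar to a unitary one if and only if $c$ is inner \citep[Section 2]{MO10}.
\end{proof}

\section{Examples}
\label{sec:examples}

The groups $\SO(3)$ and $\operatorname{SE}(3)$ are amenable, so they have $S \le 1$ in both norms. We look at three cases in which averaging is not available.

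\subsection{The affine group}
\label{sec:affine}

Let $\Aff(d) = \R^d \rtimes \GL(d,\R)$, which is not amenable for $d \ge 2$. The nonzero frequencies form a single open orbit. The little group of $\omega = (0,\dots,0,1)$ consists of the matrices with last row $(0,\dots,0,1)$, and this group is $\Aff(d-1)$. Theorem \ref{thm:little} gives $S(\Aff(d)) \le 2 + S(\Aff(d-1))$. The group $\Aff(0)$ is trivial and has $S = 0$, so
\begin{equation}
\boxed{S(\Aff(d)) \le 2d.}
\end{equation}
Thus a layer of an affine G-CNN with compact stabilizers is within $2d\,\eps(\Phi)$ of an equivariant one, whatever the field types and the number of channels. This also shows that Theorem \ref{thm:discrete} does not extend to non-discrete groups.

\subsection{Minkowski space}

Take scalar fields on $\R^4$, with $G$ the Poincar\'e group and $H_1 = H_2 = \SO^+(1,3)$. In the uniform norm, a steerable kernel is a finite Lorentz invariant measure. By Poincar\'e recurrence, its variation is concentrated on the fixed plane of each boost. The fixed planes of the three coordinate boosts meet only at the origin, so the kernel is a multiple of $\delta_0$. Theorem \ref{thm:uniform} then says that every layer is within $\eps(\Phi)$ of a multiple of the identity.

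In the $L^2$ norm there are many more intertwiners. By Theorem \ref{thm:euclid}, every layer is within $2\eps(\Phi)$ of a Lorentz invariant Fourier multiplier.

\subsection{The hyperbolic plane}

Let $G = \SO^+(1,2)$ and $H_1 = H_2 = \SO(2)$, with scalar fields. In this case instability in the $L^2$ norm follows from two classical results.

First, $L^2(G/H_1)$ is the direct integral over $t > 0$ of the spherical principal series $U_t$, with respect to a measure equivalent to Lebesgue measure. The intertwiners are the bounded functions of $t$ \citep{Helgason84}. Second, \citet{KS60} realize the $U_t$ on a single Hilbert space, in such a way that $t \mapsto U_t(g)$ extends holomorphically to $|\operatorname{Im} t| < 1/2$, with bounds that are uniform in $g$ and locally uniform in $t$.

Cauchy's estimate gives $\|U_t(g) - U_{t'}(g)\| \le C|t - t'|$ for all $g$ and all $t, t' \in [1,3]$. Using Lebesgue measure in the direct integral, define for $0 < \eta < 1$
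\[
[\Phi f](t) = 1_{[1,2]}(t) \, f(t + \eta).
\]
Then $\|\Phi\| = 1$ and $\eps(\Phi) \le C\eta$. If $f$ is supported in $[1+\eta, 1+2\eta]$, then $\Phi f$ has the same norm as $f$ and is orthogonal to $Tf$ for every intertwiner $T$. Hence $\dist(\Phi) = 1$, and $S(\SO^+(1,2)) = \infty$.

Now extend the Poincar\'e group by the positive dilations. Almost every frequency lies in one of three open orbits, and the spacelike orbit has little group $\SO^+(1,2)$. By Theorem \ref{thm:little}, this group has $S(G) = \infty$, although it is a closed subgroup of $\Aff(4)$.

\section{Conclusion}

We have replaced the hypothesis of exact equivariance in the convolution theorem by a bound on the equivariance error. In the uniform norm this works for all groups and stabilizers, with the best possible constant. In the $L^2$ norm it works for steerable layers on $\R^d$ and for the affine group, and for countable groups with finite stabilizers it works precisely in the amenable case. We have not classified the non-discrete groups that are stable in the $L^2$ norm, and we have not treated the other $L^p$ norms. The examples show that a classification will need a criterion other than amenability.

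\end{document}
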